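# Testing Additivity When the Link Function Is Unknown

Claude

*Autonomous unpublished manuscript*

## Summary

We test whether some link in a given class makes a nonparametric regression additive. The class may be infinite-dimensional and the link need not be identified. Links have $\gamma\ge3$ bounded derivatives and slope bounded below. The $d\ge2$ covariates have a density on a cube that is bounded above and below. The errors are heteroskedastic, with exponential moments and variance bounded below, and the regression function has Hölder exponent $\beta\le 1$.

Our statistic is asymptotically standard normal under the null, uniformly, and normal with an explicit shift under local alternatives of size $\delta_n$. This holds whenever $n^{-\kappa+\epsilon}\le\delta_n\le n^{-\epsilon}$, where $\kappa=\min\{\beta,\gamma/(2\gamma+1)\}$. Against $s$-smooth alternatives the test attains the minimax rate $n^{-2s/(4s+d)}$, provided $\gamma>s$ and $2s/(4s+d)<\beta\le\min(s,1)$. Our proofs use the Hölder condition only within dyadic cubes. In that larger model no test can improve on the exponent $\beta$.

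*Some key words:* Additive models; Local alternatives; Minimax testing; Rough design; Unknown link.

## 1 Introduction

Additivity is a statement about a scale. A function that is additive after one transformation is usually not additive after another, and theory seldom says which transformation to use. In the measurement theory of Luce and Tukey (1964), the hypothesis is that a suitable monotone scale exists. This paper tests a hypothesis of that kind.

Let $Y$ be a scalar response, $X\in[0,1]^d$, and $m(x)=E(Y\mid X=x)$. We ask whether

$$G\{m(x)\}=\sum_{\alpha=1}^d m_\alpha(x_\alpha)\quad\text{for some }G\in\mathcal G, \tag{1}$$

where $\mathcal G$ is a given class of increasing links. Horowitz (2001) and Horowitz and Mammen (2007) estimate such models with a nonparametric link.

Gozalo and Linton (1997) test (1) for a single known link. Their Theorem 1 gives normal limits for four kernel statistics under alternatives of size $(nh^{d/2})^{-1/2}$, where $h$ is the bandwidth. It requires $d>2$ and $n^{1-\epsilon}h^{2d}\to\infty$. It also requires $q>3d/4$ derivatives of the regression function, the design density and the link. Later tests with a known or parametric link include Gozalo and Linton (2001), Dette and von Lieres und Wilkau (2001), Härdle, Huet, Mammen and Sperlich (2004), Chen and Van Keilegom (2009), and Mammen and Sperlich (2022). Kloodt, Neumeyer and Van Keilegom (2021) test transformations of the response, which is a different hypothesis.

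Optimal rates are known for the identity link in white noise (Abramovich, De Feis and Sapatinas, 2009) and under a uniform design (Comminges and Dalalyan, 2013). The most general related result known to us is that of Ai, Chen and Wu (2026), who allow nonconvex and partially identified nulls in instrumental variable models. Their test is adaptive, controls size by a Bonferroni bound, and is optimal up to logarithms. In their model, additive components of smoothness $\beta$ leave the testing rate unchanged only if $\beta\ge 2s/d$, where $s$ is the smoothness of the alternative.

We prove three results under the assumptions listed in the Summary.

1. Theorem 1 extends the Gozalo–Linton central limit theorem, for a new statistic, to nonparametric classes of links. It covers every $d\ge2$ and needs neither identification of the link nor smoothness of the design. For a known link, Hölder exponent $1/2$ suffices in every dimension. To our knowledge, no exact null limit was previously available for a test of (1) with a nonparametric link.
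2. Theorem 2 shows that a sufficiently smooth unknown link costs nothing in the minimax rate, not even a logarithm. This holds for null components as rough as $\beta>2s/(4s+d)$, a threshold always below $1/2$.
3. Theorem 3 shows that the restriction on $\beta$ in Theorem 1 is sharp in the exponent, in a model that admits step-function components.

Several ingredients are borrowed. The quadratic form is that of Zheng (1996). Linearity in the unknown transformation is also the basis of Breiman and Friedman (1985). The use of two independent nuisance fits comes from Newey and Robins (2018), and inversion of an operator with fresh batches of data from Agarwal, Bullins and Hazan (2017). Selection by pairwise comparisons follows Birgé (2006). Arias-Castro, Pelletier and Saligrama (2018) note that cell averages suffice for testing at every smoothness. Theorem 3 adapts an argument on homomorphism counts due to Erdős, Lovász and Spencer (1979). Aronow and Lopatto (2026) use moment matching under a rough design for variance estimation.

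**Notation.** The norms $\|\cdot\|_q$ refer to Lebesgue measure, and $[\phi]$ is the $C^2$ norm of a function of one variable. Dyadic cubes are half-open, and $A_t$ averages a function over the dyadic cubes of side $t$. A *$K$-slab* is a set on which one coordinate is confined to a dyadic interval of length $1/K$. We write $\Pi$ for the Lebesgue projection onto the additive functions, and $\Pi_K$ for the projection onto the span $\mathcal A_K$ of the $K$-slab indicators. The corresponding projections in $L_2(p)$, where $p$ is the density of $X$, are $\Pi^p$ and $\Pi^p_K$. Constants $c,C>0$ may change from line to line.

## 2 Hypotheses of Interest

The projection $\Pi$ is marginal integration: $\Pi f=\sum_\alpha\int f\,dx_{-\alpha}-(d-1)\int f$. Define the interaction on the scale $G$, and the distance from the model, by

$$r_G=G(m)-\Pi G(m),\qquad \rho=\inf_{G\in\mathcal G}\|r_G\|_2. \tag{2}$$

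The null hypothesis $\mathbf H_0$ is (1), and it implies $\rho=0$. The local alternatives are

$$\mathbf H_n:\quad \rho=O(\delta_n),\qquad \delta_n=(nh^{d/2})^{-1/2}. \tag{3}$$

They include $m=m^0+\delta_n\lambda$ with $m^0$ in the null and $\lambda$ bounded. The direction of departure, the design and the error law may all vary with $n$.

## 3 Estimation and Test Statistics

### 3.1 Estimation

Suppose $m$ takes values in a known compact interval $I$. Put $\ell=\log n$, $R=\lceil\ell^3\rceil$ and $n_0=\lfloor n/\ell^4\rfloor$. Set aside $2R+3$ subsamples of size $n_0$. The remaining $N$ observations form the main sample, and $N/n\to1$. Let $K_0\asymp n^{1/2}/\ell^3$ and $K\asymp n/\ell^8$ be powers of two.

Three of the subsamples give a pilot estimate $\hat m$.

1. Let $\mathcal G_n\subset\mathcal G$ be a smallest $n^{-1/4}$-net in the supremum norm. For $G\in\mathcal G_n$, extend $G$ linearly beyond $I$ and put $F=G^{-1}$. On the first subsample, find $a\in\mathcal A_{K_0}$ for which the residuals $Y_i-F\{a(X_i)\}$ sum to zero over every $K_0$-slab. Take $a=0$ if there is no unique solution. Let $m_G$ be $F(a)$ truncated to $I$.
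2. Let $\Gamma(G,H)$ be the average over the second subsample of $(Y-m_G)(m_H-m_G)^3-\frac12(m_H-m_G)^4$. Choose $\hat G\in\mathcal G_n$ to minimize $\max_{H\in\mathcal G_n}\Gamma(G,H)$.
3. On the third subsample, compute the regressogram $\tilde m$ on dyadic cubes of side $\asymp n^{-1/(2d)}$, truncated to $I$. Let $\hat m$ be $m_{\hat G}$ truncated to $[\tilde m-1/\ell,\tilde m+1/\ell]$.

For $\phi\in C^2(I)$ define the working response

$$Z^\phi=\phi\{\hat m(X)\}+\phi'\{\hat m(X)\}\{Y-\hat m(X)\}. \tag{4}$$

It is linear in $\phi$, and its conditional mean is $\phi(m)$ up to a term quadratic in $\hat m-m$.

Let $\Pi_K(x,y)$ be the kernel of $\Pi_K$. It equals $K$ times the number of $K$-slabs containing both points, minus $d-1$. Starting from $a_0=0$, and using a fresh subsample $\mathcal S_t$ at each step, set

$$a_t(x)=a_{t-1}(x)+\frac1{\ell n_0}\sum_{i\in\mathcal S_t}\Pi_K(x,X_i)\{Z_i^\phi-a_{t-1}(X_i)\},\qquad t=1,\dots,R. \tag{5}$$

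Two runs on disjoint subsamples give additive fits $\hat a^{(1)}_\phi$ and $\hat a^{(2)}_\phi$. Given the pilot, they are independent. They have almost $n$ parameters and are therefore noisy, but their bias is very small.

### 3.2 Test Statistics

Call the dyadic cubes of side $h$ *cells*, and let $\hat m_h(x)$ be the value of $\hat m$ at the centre of the cell containing $x$. Write $i\sim j$ if $i\ne j$ index observations of the main sample in the same cell. With $\tilde u^{(b)}_i(G)=Z_i^G-\hat a^{(b)}_G(X_i)$ and $\hat u_i=Y_i-\hat m(X_i)$, define the sums over ordered pairs

$$Q(G)=\frac{1}{N(N-1)h^d}\sum_{i\sim j}\frac{\tilde u_i^{(1)}(G)\,\tilde u^{(2)}_j(G)}{G'\{\hat m_h(X_i)\}^2},\qquad \hat V=\frac{2}{N(N-1)h^d}\sum_{i\sim j}\hat u_i^2\hat u_j^2 .$$

The test statistic is

$$T_n=nh^{d/2}\,\hat V^{-1/2}\inf_{G\in\mathcal G}Q(G). \tag{6}$$

We reject at level $\alpha_0$ when $T_n>z_{\alpha_0}$, the upper normal quantile. Division by $G'^2$ makes the leading noise term of $Q(G)$ the same for every link. This is why the infimum has a normal limit even when many links satisfy (1).

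## 4 Asymptotic Properties

### 4.1 A Central Limit Theorem

The quantities $d\ge2$, $B>1$, $\beta\in(0,1]$, $\epsilon>0$, $I$, $\mathcal G$ and the integer $\gamma\ge3$ are fixed.

**Assumption A.**

(a) *The observations are independent and identically distributed, and $B^{-1}\le p\le B$ on $[0,1]^d$.*

(b) *The error $u=Y-m(X)$ satisfies $\sigma^2(X)=E(u^2\mid X)\ge B^{-1}$ and $E(e^{|u|/B}\mid X)\le B$.*

(c) *The function $m$ takes values in $I$, and its oscillation over any dyadic cube of side $t$ is at most $Bt^\beta$.*

(d) *The class $\mathcal G\subset C^\gamma(I)$ is nonempty. Its members have derivatives of orders $0,\dots,\gamma$ bounded by $B$, and $G'\ge B^{-1}$.*

(e) *The bandwidth is a power of $1/2$, and $n^{-\kappa+\epsilon}\le\delta_n\le n^{-\epsilon}$. Here $\kappa=\min\{\beta,\gamma/(2\gamma+1)\}$, except that $\kappa=\min(\beta,1/2)$ if $\mathcal G$ is finite.*

Condition (c) holds for Hölder functions of order $\beta$ and also allows small jumps at dyadic points. The class $\mathcal G$ may consist of all links satisfying (d). With $\beta=1$ and $\gamma=q$, condition (e) covers the bandwidths of Gozalo and Linton (1997), who require $nh^{d/2+2q}\to0$. For a known link and $\beta=1/2$, it allows between $n^{4\epsilon}$ and $n^{2-4\epsilon}$ cells. Unlike those authors, we work on a cube, use no weight function, and bound the variance from below.

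Put $V_n=2\|A_h(\sigma^2p)\|_2^2$ and

$$\mu_G=A_h\big[p\,\{G(m)-\Pi^p_KG(m)\}\big],\qquad \Lambda(G)=\int\frac{\mu_G^2}{G'(m)^2}\,dx,\qquad \Delta_n=\frac{\inf_{G\in\mathcal G}\Lambda(G)}{\delta_n^2V_n^{1/2}}. \tag{7}$$

**Theorem 1.** *Along any sequence of laws satisfying Assumption A,*

$$T_n=S_n+\Delta_n+o_p(1+\rho^2/\delta_n^2),\qquad S_n\Rightarrow N(0,1). \tag{8}$$

*Moreover:*

(i) *Under $\mathbf H_0$, $\Delta_n\to0$ and $T_n\Rightarrow N(0,1)$.*

(ii) *Under $\mathbf H_n$, $\ \sup_z|\Pr(T_n-\Delta_n\le z)-\Phi(z)|\to0$.*

(iii) *Under $\mathbf H_n$, suppose that $p$ is fixed and continuous and that*

$$\sup_{G\in\mathcal G}\ \|r_G-A_hr_G\|_2\big/(\|r_G\|_2+\delta_n)\to0. \tag{9}$$

*Then*

$$\Delta_n=\frac{1}{\delta_n^2V_n^{1/2}}\inf_{G\in\mathcal G}\int\Big\{\frac{G(m)-\Pi^pG(m)}{G'(m)}\Big\}^2p^2\,dx+o(1). \tag{10}$$

Because the sequence of laws is arbitrary, the convergence in (i) is uniform over the null. That includes degenerate cases, such as constant $m$, in which every link satisfies (1).

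**Remark.** By (14) below, condition (9) holds if $m$ lies in a Hölder ball of order $s\le\gamma$ and $nh^{d/2+2s}\to0$. It also holds for a known link when $m=m^0+\delta_n\lambda$, with a fixed null $m^0$ and a fixed Hölder function $\lambda$. In that case

$$\Delta_n=V_n^{-1/2}\int\lambda_\perp^2p^2\,dx+o(1),\qquad \lambda_\perp=\lambda-\frac{\Pi^p\{G'(m^0)\lambda\}}{G'(m^0)}.$$

This has the form of the noncentrality of Gozalo and Linton's statistic $\hat\omega_2$, with the additive part of the departure removed.

### 4.2 Optimality of the Test

Let $\mathcal P_0$ be the set of null laws satisfying A(a)–(c). Let $\mathcal P_1(M)$ be the set of laws satisfying A(a)–(c) for which $m$ has Hölder norm of order $s$ at most $L$ and $\rho\ge Mn^{-2s/(4s+d)}$. Here $L>1$ is fixed.

Our lower bounds use binary responses, so we ask that the model contain them.

**Assumption B.** *The interval $I$ lies in $(0,1)$ and has an interior point $m_*$ with $m_*(1-m_*)>1/B$.*

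**Theorem 2.** *Let $s>0$. Suppose A(d) holds with $\gamma\ge s$ and $\gamma>2s/d$, and that $2s/(4s+d)<\beta\le\min(s,1)$.*

(i) *If $h\asymp n^{-2/(4s+d)}$, then*

$$\sup_{\mathcal P_0}|\Pr(T_n>z_{\alpha_0})-\alpha_0|\to0,\qquad \lim_{M\to\infty}\liminf_{n}\inf_{\mathcal P_1(M)}\Pr(T_n>z_{\alpha_0})=1 .$$

(ii) *Under Assumption B, with the supremum taken over all tests $\psi$,*

$$\lim_{M\to0}\limsup_n\ \sup_\psi\Big\{\inf_{\mathcal P_1(M)}E\psi-\sup_{\mathcal P_0}E\psi\Big\}\le0 .$$

Part (ii) is Ingster's (1993) classical bound, which we check for the distance $\rho$. The new content is part (i). When $\beta<2s/d$, the detectable departures are smaller than $n^{-\beta/(2\beta+1)}$, the error with which the null model can be estimated even when the link is known.

We turn to the restriction on $\beta$. Fix $G_0\in\mathcal G$, a nonadditive Lipschitz function $\lambda$ with $|\lambda|\le1$, and $\theta>0$. Let $\mathcal P_\lambda(\delta)$ be the set of laws satisfying A(a)–(c) for which

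$$m=m^0+\delta\tilde\lambda,\qquad G_0(m^0)\text{ is additive},\qquad\|m^0-m_*\|_\infty\le\delta^{3/4},\qquad\|\tilde\lambda-\lambda\|_\infty\le\theta .$$

**Theorem 3.** *Suppose A(d) and B hold and $\theta$ is sufficiently small.*

(i) *If A(e) holds, then $\liminf_n\inf_{\mathcal P_\lambda(\delta_n)}\Pr(T_n>z_{\alpha_0})>\alpha_0$.*

(ii) *If instead $0<\delta_n\le n^{-\beta-\epsilon}$, then every sequence of tests satisfies*

$$\inf_{\mathcal P_\lambda(\delta_n)}E\psi_n\le\sup_{\mathcal P_0}E\psi_n+o(1).$$

Thus, whenever $\kappa=\beta$, the exponent in the lower limit of A(e) is the best possible. This includes every known link with $\beta\le1/2$.

## 5 Conclusion

Additivity can be tested with normal critical values and at the optimal rate without specifying or identifying the link, provided the link is smooth enough. Several questions remain. The components constructed for Theorem 3 are step functions, and we have not proved that bound for continuous components. We do not know whether the term $\gamma/(2\gamma+1)$ in $\kappa$ is needed. The bandwidth in Theorem 2 depends on $s$. Finally, the procedure is designed for asymptotic analysis: it splits the sample many times and searches a large net of links, and we make no claim about its computational cost or small-sample behaviour.

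## 6 Appendix

Bounds involving $G$ are uniform over $\mathcal G$, and $n$ is large. Write $J=h^{-d}=n^2\delta_n^4$ for the number of cells. By A(e),

$$n^{4\epsilon}\le J\le n^{2-4\epsilon},\qquad 1/h\le K,\qquad K^{-\beta}=o(\delta_n). \tag{11}$$

Both $G(m)$ and its marginal integrals obey the oscillation bound in A(c), with another constant. Hence, for dyadic $t$,

$$\|r_G-A_tr_G\|_\infty+\|\Pi G(m)-\Pi_{1/t}G(m)\|_\infty\le Ct^\beta. \tag{12}$$

For $\phi\in C^2(I)$ put $\bar r_\phi=\phi(m)-\Pi_K^p\phi(m)$ and $\mu_\phi=A_h(p\bar r_\phi)$. We claim that

$$B^{-1}\|r_G\|_2-C\|r_G-A_hr_G\|_2-o(\delta_n)\le\|\mu_G\|_2\le C\|\bar r_G\|_2\le C\|r_G\|_2+o(\delta_n). \tag{13}$$

Let $r=r_G$ and $\tilde r=r-\Pi^p_Kr$. By (11) and (12), $\|\bar r_G-\tilde r\|_2=o(\delta_n)$, which gives the upper bounds. Since $r$ is Lebesgue-orthogonal to additive functions, $\|\tilde r\|_2\ge\|r\|_2$. The lower bound then follows from

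$$B^{-1}\|r\|_2^2\le\int p\tilde r^2=\int p\tilde r r\le\|A_h(p\tilde r)\|_2\|r\|_2+C\|r\|_2\|r-A_hr\|_2 .$$

Next, for $f$ in a fixed Hölder ball of order $s$ and any $\vartheta>0$,

$$\|f-A_hf\|_2\le\vartheta\|f\|_2+C_\vartheta h^s. \tag{14}$$

Indeed, on a dyadic cube of side $Mh$, $f$ is within $C(Mh)^s$ of a polynomial $\pi$ of degree less than $s$. On that cube, Poincaré's inequality and equivalence of norms on polynomials give $\|\pi-A_h\pi\|_2\le(C/M)\|\pi\|_2$. Sum over cubes and take $M$ large. If $m$ lies in a Hölder ball of order $s\le\gamma$, then all the $r_G$ lie in a common such ball, so (14) applies to them.

**Lemma 1.** *With probability tending to one, $\|\hat m-m\|_\infty\le2/\ell$. Also $\|\hat m-m\|_4^2=o_p(\delta_n+\rho)$.*

*Proof.* We follow the three steps of the construction. Let $P_{n_0}$ denote the average over the relevant subsample.

*Step 1.* Choose $G^*\in\mathcal G$ with $\|r_{G^*}\|_2\le\rho+1/n$, and $G\in\mathcal G_n$ within $n^{-1/4}$ of it. Put $a^*=\Pi_{K_0}G^*(m)$ and $e=m-F(a^*)$, where $F=G^{-1}$. The function $e$ is bounded, and by (12)

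$$\|e\|_4\le C(\|r_{G^*}\|_4+K_0^{-\beta}+n^{-1/4}).$$

The intersection of two slabs in different directions has expected count of order $n_0/K_0^2\asymp\ell^2$. By Bernstein's inequality, with probability tending to one all these counts are within a factor $1+o(1)$ of their means. We work on this event.

Write any $D\in\mathcal A_{K_0}$ as $\sum_\alpha D_\alpha(x_\alpha)$ with Lebesgue-orthogonal terms. Since $P_{n_0}D^2$ depends only on the counts above, it equals $\int D^2p+o(\|D\|_2^2)$ and so is at least $c\|D\|_2^2$. The equations of Step 1 are therefore the first-order conditions of a strongly convex problem, with a unique solution $a$.

Take $D=a-a^*$, and write $F(a)-F(a^*)=vD$ with $B^{-1}\le v\le B$. Then

$$P_{n_0}(vDf)=P_{n_0}\{(u+e)f\}\qquad\text{for all } f\in\mathcal A_{K_0}.$$

Let $\tau_\alpha$ be the step function equal to $K_0|P_{n_0}\{(u+e)1_S\}|$ on each slab $S$ in direction $\alpha$. Taking $f=D$ gives $\|D\|_2\le C\sum_\alpha\|\tau_\alpha\|_2$. Taking $f=1_S$ gives, pointwise,

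$$|D_\alpha|\le C\tau_\alpha+C\sum_{\alpha'\ne\alpha}\|D_{\alpha'}\|_1 .$$

Hence $\|D\|_4\le C\sum_\alpha\|\tau_\alpha\|_4$. The fourth-moment bound for independent sums and Jensen's inequality give $E\|\tau_\alpha\|_4^4\le C\{\|e\|_4^4+(K_0/n_0)^2\}$. By A(e),

$$\|m_G-m\|_4^4=O_p(\|r_{G^*}\|_4^4)+o_p(\delta_n^2). \tag{15}$$

*Step 2.* Condition on the first subsample, and put $t=3\log|\mathcal G_n|+\ell$. The entropy bound of Kolmogorov and Tikhomirov (1961) states that a $C^\gamma(I)$ ball has $\varepsilon$-entropy $O(\varepsilon^{-1/\gamma})$ in the supremum norm. So $t=O(n^{1/(4\gamma)})$ in general, and $t=O(\ell)$ for finite $\mathcal G$. In both cases $t/n_0=o(\delta_n^2)$.

For a pair $(H,H')$ let $D=m_{H'}-m_H$. The summand of $\Gamma(H,H')$ is bounded by $C(1+|u|)D^2$, and $D$ is bounded. By A(b), Bernstein's inequality and a union bound, with probability tending to one all pairs satisfy

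$$\Big|\Gamma(H,H')-\int\{(m-m_H)D^3-\tfrac12D^4\}p\Big|\le\tfrac18\int D^4p+Ct/n_0 .$$

With $G$ as in Step 1, put $\xi=\|m_G-m\|_4^4+t/n_0$. Young's inequality gives $|\int(m-m_G)D^3p|\le\frac18\int D^4p+C\xi$. It follows that

$$\max_H\Gamma(G,H)\le C\xi,\qquad \Gamma(\hat G,G)\ge\tfrac14\int(m_G-m_{\hat G})^4p-C\xi .$$

By the definition of $\hat G$, we have $\Gamma(\hat G,G)\le\max_H\Gamma(G,H)$. So (15) also holds for $m_{\hat G}$.

*Step 3.* By A(c) and Bernstein's inequality, $\|\tilde m-m\|_\infty\le1/\ell$ with probability tending to one. On that event $|\hat m-m|\le\min(|m_{\hat G}-m|,2/\ell)$.

If $\rho>1/\ell$, then $\|\hat m-m\|_4^2\le4/\ell^2=o(\rho)$. If $\rho\le1/\ell$, use $\|r_{G^*}\|_\infty\le Ct^\beta+t^{-d/2}\|r_{G^*}\|_2$, valid for every dyadic $t$ by (12). This shows $\|r_{G^*}\|_\infty\to0$. Hence $\|r_{G^*}\|_4^2\le\|r_{G^*}\|_\infty\|r_{G^*}\|_2=o(\rho+1/n)$, and (15) completes the proof. ∎

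From now until the end of the proof of Theorem 1, we condition on a pilot that satisfies

$$\|\hat m-m\|_\infty\le2/\ell,\qquad \eta:=\|\hat m-m\|_4^2+1/n=o(\delta_n+\rho).$$

Let $z_\phi(x)=E(Z^\phi\mid X=x)$. For a fit $\hat a_\phi$ from (5), put

$$\bar a_\phi=E\hat a_\phi,\qquad e_\phi=\hat a_\phi-\bar a_\phi,\qquad g_\phi=z_\phi-\bar a_\phi-\bar r_\phi,\qquad \zeta_\phi=A_h(pe_\phi).$$

All these objects are linear in $\phi$.

**Lemma 2.** *We have $\|\bar a_\phi\|_\infty\le C[\phi]$ and $\|g_\phi\|_2\le C\eta[\phi]$. For every fixed $\psi\in L_2$,*

$$E\Big(\int\psi e_\phi\Big)^2\le\frac{CR}{n_0}\|\Pi_K\psi\|_2^2[\phi]^2. \tag{16}$$

*Furthermore, $\sup_xEe_\phi(x)^2\le C[\phi]^2/\ell$ and $E\|\zeta_\phi\|_2^2\le CR[\phi]^2/(n_0h)$.*

*Proof.* Take $[\phi]=1$ and drop the subscript. The operator $\mathsf Ha=a-\ell^{-1}\Pi_K(pa)$ is self-adjoint on $\mathcal A_K$, with spectrum in $[0,1-1/(B\ell)]$. Since each subsample is fresh, $\bar a_t=Ea_t$ obeys

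$$\bar a_t=\mathsf H\bar a_{t-1}+\ell^{-1}\Pi_K(pz),\qquad\text{so that}\qquad\bar a_t=\Pi^p_Kz-\mathsf H^t\Pi^p_Kz .$$

Thus $\|\bar a_t\|_2\le C$ and $\|\bar a_R-\Pi_K^pz\|_2\le1/n$. Taylor's theorem gives $|z-\phi(m)|\le(\hat m-m)^2$, and the bound on $g$ follows.

Let $A^\alpha$ average over the $K$-slabs in direction $\alpha$, so that $A^\alpha\Pi_K=A^\alpha$. For $a\in\mathcal A_K$, the function $a-A^\alpha a$ does not depend on $x_\alpha$. Hence $A^\alpha(pa)$ differs from $(A^\alpha p)(A^\alpha a)$ by at most $B\|a\|_2$. Therefore

$$\|A^\alpha\bar a_t\|_\infty\le\{1-1/(B\ell)\}\|A^\alpha\bar a_{t-1}\|_\infty+C/\ell .$$

Since $\bar a_t=\sum_\alpha A^\alpha\bar a_t-(d-1)\int\bar a_t$, we get $\|\bar a_t\|_\infty\le C$.

Put $e_t=a_t-\bar a_t$ and $\psi_k=\mathsf H^{t-k}\Pi_K\psi$. Iterating (5) gives

$$\int\psi e_t=\ell^{-1}\sum_{k\le t}(P^{(k)}-P)\big[\psi_k(X)\{Z-a_{k-1}(X)\}\big],$$

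where $P^{(k)}$ averages over $\mathcal S_k$ and $P$ integrates over a new observation. The summands are martingale differences. With $v_t=\sup_xEe_t(x)^2$, it follows that

$$E\Big(\int\psi e_t\Big)^2\le\frac{CR}{n_0}\|\Pi_K\psi\|_2^2\Big(1+\max_{k<t}v_k\Big).$$

Take $\psi=\Pi_K(\cdot,x)$, whose squared norm is at most $dK$. Since $RK/n_0\asymp1/\ell$, induction gives $v_t\le C/\ell$, and then (16).

Finally, let $\mathsf c$ be a cell. Each marginal integral of $p1_{\mathsf c}$ is at most $Bh^{d-1}$ and is supported on an interval of length $h$. So $\|\Pi_K(p1_{\mathsf c})\|_2^2\le Ch^{2d-1}$. Apply (16) to each term of $\|\zeta\|_2^2=J\sum_{\mathsf c}(\int_{\mathsf c}pe)^2$. ∎

The next lemma turns variance bounds into bounds that are uniform over links.

**Lemma 3.** *Let $U(\phi,\chi,w)$ be a random continuous trilinear form on $C^2(I)\times C^2(I)\times C(I)$, and put $U_G=U(G,G,G'^{-2})$.*

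(i) *If $EU^2\le c_n^2[\phi]^2[\chi]^2\|w\|_\infty^2$, then $\sup_G|U_G|=O_p(c_n)$.*

(ii) *Let $S$ be a nonrandom linear map with $\|S\phi\|_2\le C\|\phi(m)\|_2$, and suppose $EU^2\le c_n^2\|S\phi\|_2^2[\chi]^2\|w\|_\infty^2$. For each integer $k\ge1$ there is a random variable $\Xi$ with $E\Xi^2\le Ck$ such that*

$$|U_G|\le c_n\Xi\,(\|SG\|_2+k^{-\gamma})\quad\text{for all }G\in\mathcal G .$$

*For finite $\mathcal G$ this holds with $k=1$ and without the term $k^{-\gamma}$.*

*Proof.* Let $(\varphi_j)$ consist of $1,t,t^2$ and the threefold integrals of the orthonormal cosine basis of $L_2(I)$. Then $[\varphi_j]\le C/j$. Each $G$ has a $C^2$-convergent expansion in the $\varphi_j$, and each $G'^{-2}$ has a uniformly convergent expansion in the $\varphi_j''$. The coefficient sequences are bounded in $\ell_2$, uniformly in $G$. By Cauchy–Schwarz,

$$\sup_GU_G^2\le C\sum_{i,j,l}U(\varphi_i,\varphi_j,\varphi_l'')^2,$$

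and taking expectations proves (i).

For (ii), give the Sobolev space $W^{\gamma,2}(I)$ the equivalent Hilbert norm

$$\|\phi\|_{(k)}^2=\|S\phi\|_2^2+k^{-2\gamma}\|\phi\|_{W^{\gamma,2}}^2 .$$

For any orthonormal basis $(\psi_i)$, Cauchy–Schwarz gives

$$U_G^2\le C\|G\|_{(k)}^2\sum_{i,j,l}U(\psi_i,\varphi_j,\varphi_l'')^2 .$$

The sum has expectation at most $Cc_n^2\sum_i\|S\psi_i\|_2^2$. It remains to choose a basis for which $\sum_i\|S\psi_i\|_2^2\le Ck$.

Cut $I$ into $k$ equal pieces. Let $\mathcal H_0$ consist of the functions whose derivatives of order below $\gamma$ vanish at the $k$ left endpoints. Combine a basis of $\mathcal H_0$ with a basis of its orthogonal complement. The complement has dimension at most $\gamma k$, so it contributes at most $\gamma k$.

For $\phi\in\mathcal H_0$, Taylor's formula gives $|\phi(t)|\le Ck^{1/2-\gamma}\|\phi^{(\gamma)}\|_2\le Ck^{1/2}\|\phi\|_{(k)}$. Hence $\sum\psi_i(t)^2\le Ck$ for every $t$, where the sum runs over the basis of $\mathcal H_0$. Put $t=m(x)$ and integrate over $x$ to see that $\mathcal H_0$ contributes at most $Ck$.

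For finite $\mathcal G$, take $\Xi=\max_G|U_G|/(c_n\|SG\|_2)$, with $0/0=0$. ∎

**Proof of Theorem 1.** Let

$$Q_0=\frac J{N(N-1)}\sum_{i\sim j}u_iu_j .$$

The main task is to show that

$$\sup_{G\in\mathcal G}\frac{|Q(G)-Q_0-\Lambda(G)|}{\delta_n^2+\rho^2+\Lambda(G)}\to_p0. \tag{17}$$

Note that $\Lambda(G)\asymp\|\mu_G\|_2^2$.

Put $f^{(b)}_\phi=Z^\phi-\hat a_\phi^{(b)}(X)$. By Lemma 2, $\sup_xE\{(f^{(b)}_\phi)^2\mid X=x\}\le C[\phi]^2$. Given the fits,

$$A_h\{p\,E(f_\phi^{(b)}\mid X=\cdot)\}=\mu_\phi+\nu_\phi-\zeta_\phi^{(b)},\qquad \nu_\phi=A_h(pg_\phi).$$

Write $W=w(\hat m_h)$, which is constant on cells, and let $P_N$ average over the main sample. Take $w=G'^{-2}$ and omit the subscript $G$. Hoeffding's decomposition, given the fits, reads

$$Q(G)=\int W(\mu+\nu)^2+\sum_{b=1}^2L^{(b)}(\mu+\nu)+\Omega+D(f^{(1)},f^{(2)}). \tag{18}$$

Here $D$ is the degenerate part of the $U$-statistic, and

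$$L^{(b)}(\psi)=(P_N-P)(W\psi f^{(b)})-\int W\psi\zeta^{(b)},$$

$$\Omega=\int W\zeta^{(1)}\zeta^{(2)}-(P_N-P)(Wf^{(1)}\zeta^{(2)}+Wf^{(2)}\zeta^{(1)}).$$

Each random term is a sum of forms $U_G$ as in Lemma 3, because the two occurrences of $G$ and the weight $w$ can be varied separately.

*The first term.* We have $W=G'(m)^{-2}+o(1)$ uniformly, and $\|\nu_G\|_2\le C\eta$. So the first term equals $\Lambda(G)+o\{\delta_n^2+\rho^2+\Lambda(G)\}$.

*The linear terms.* Let $\psi$ be constant on cells and independent of both the main sample and the $b$th fit. Then $\int W\psi\zeta^{(b)}_\chi=\int W\psi pe^{(b)}_\chi$. By (16) and the bound on $f^{(b)}$, each of the two terms in $L^{(b)}(\psi)$, formed with $\chi$, has second moment at most

$$C(R/n_0)\,E\|\psi\|_2^2\,[\chi]^2\|w\|_\infty^2. \tag{19}$$

With $\psi=\nu_\phi$, Lemma 3(i) gives

$$\sup_G|L^{(b)}(\nu_G)|=O_p\{\eta(R/n_0)^{1/2}\}=o_p(\eta\delta_n).$$

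With $\psi=\mu_\phi$, apply Lemma 3(ii) with $k=\lceil n^{1/(2\gamma+1)}\rceil$, or its finite version. By A(e),

$$|L^{(b)}(\mu_G)|\le O_p\{(kR/n_0)^{1/2}\}(\|\mu_G\|_2+k^{-\gamma})=o_p(\delta_n)(\|\mu_G\|_2+\delta_n).$$

With $\psi$ equal to $\zeta_\phi$ from the other fit, (19) bounds the three terms of $\Omega$. Lemmas 2 and 3(i) give $\sup_G|\Omega|=O_p\{R/(n_0h^{1/2})\}$. This is $o_p(\delta_n^2)$, because

$$\frac{R^2}{n_0^2h\,\delta_n^4}\asymp\ell^{14}h^{d-1}\to0 .$$

*The degenerate term.* Suppose that $f$ and $f'$ are functions of an observation that depend on disjoint sets of auxiliary subsamples. The variance of the degenerate part is bounded by the second moment of the kernel, so

$$ED(f,f')^2\le\frac{CJ^2\|w\|_\infty^2}{N^2}\sum_{\mathsf c}E(f^21_{\mathsf c})E(f'^21_{\mathsf c})\le C\delta_n^4\|w\|_\infty^2\,Ef^2\,\sup_xE(f'^2\mid X=x). \tag{20}$$

The same bound holds with $f$ and $f'$ exchanged. Split $f^{(b)}_\phi=v_\phi+\bar r_\phi+s_\phi^{(b)}$, where

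$$v_\phi=\phi'(\hat m_h)u,\qquad s^{(b)}_\phi=\{\phi'(\hat m)-\phi'(\hat m_h)\}u+g_\phi-e_\phi^{(b)} .$$

By A(c), the bound on the pilot and Lemma 2, $E(s_\phi^{(b)})^2=o(1)[\phi]^2$. Bilinearity gives

$$D(f^{(1)},f^{(2)})=D(v,v)+D(\bar r+s^{(1)},f^{(2)})+D(v,\bar r+s^{(2)}).$$

The weights cancel in the first term, so $D(v_G,v_G)=Q_0$ for every $G$. The terms containing $s^{(b)}$ are uniformly $o_p(\delta_n^2)$, by (20) and Lemma 3(i).

For the terms containing $\bar r$, use (20) and Lemma 3(ii) with $k=\lceil\ell\rceil$. They are bounded by $O_p(\ell^{1/2})\delta_n^2(\|\bar r_G\|_2+\ell^{-3})$. By (12) and (13),

$$\|\bar r_G\|_2\le C\|\mu_G\|_2+Ch^\beta+o(\delta_n).$$

Since $h$ and $\delta_n$ are polynomially small, these terms are $o_p(\delta_n^2+\|\mu_G\|_2^2)$. This proves (17).

*Normality of $Q_0$.* Let $\tilde V$ be $\hat V$ with $\hat u_i^2$ replaced by $\sigma^2(X_i)$. Then $E\tilde V=V_n\asymp1$ and $E\hat V=V_n+o(1)$. Both are $U$-statistics with variance $O(1/N+J/N^2)=o(1)$. Hence $\tilde V/V_n$ and $\hat V/V_n$ tend to one in probability.

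Given the covariates, $Q_0$ has variance $J\tilde V/\{N(N-1)\}\sim\delta_n^4V_n$. It is a multiple of the sum of the independent variables $\Sigma_{\mathsf c}=\sum_{i<j}u_iu_j1\{X_i,X_j\in\mathsf c\}$.

If cell $\mathsf c$ holds $N_{\mathsf c}$ observations, the conditional fourth moment of $\Sigma_{\mathsf c}$ is at most $CN_{\mathsf c}^2(N_{\mathsf c}-1)^2$. The sum of these bounds has mean $O(N^2/J+N^4/J^3)$. The conditional variance of $\sum\Sigma_{\mathsf c}$ is of order $N^2/J$. Lyapunov's ratio is therefore $O_p(J/N^2+1/J)=o_p(1)$, and

$$S_n:=Q_0/(\delta_n^2V_n^{1/2})\Rightarrow N(0,1).$$

*Conclusion.* By (13), $\inf_G\Lambda(G)\le C\rho^2+o(\delta_n^2)$. Taking infima in (17) now gives (8), and with it (i) and (ii).

For (iii), put $p_h=A_hp$, so that $\|p-p_h\|_\infty\to0$. Let $a$ and $a'$ be the projections of a function $f$ onto one closed subspace, in $L_2(p)$ and $L_2(p_h)$ respectively. Then

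$$\int p(a-a')^2=\int(p-p_h)(f-a')(a-a'),$$

so $\|a-a'\|_2=o(\|f\|_2)$.

Since $A_h$ maps additive functions into $\mathcal A_{1/h}\subset\mathcal A_K$, the projections $\Pi^{p_h}A_hr_G$ and $\Pi_K^{p_h}A_hr_G$ coincide and are constant on cells. By (9) and (12), both $\mu_G$ and $p\{G(m)-\Pi^pG(m)\}$ are therefore within $o(\|r_G\|_2+\delta_n)$, in $L_2$, of

$$p_h(A_hr_G-\Pi^{p_h}A_hr_G).$$

So $\Lambda(G)$ differs from the integral in (10) by $o(\|r_G\|_2^2+\delta_n^2)$. That integral is of exact order $\|r_G\|_2^2$, and $\rho=O(\delta_n)$. Taking infima proves (10). ∎

**Proof of Theorem 2.** (i) Here $\delta_n\asymp h^s\asymp n^{-2s/(4s+d)}$. The conditions on $\beta$ and $\gamma$ imply $2s/(4s+d)<\kappa$, so A(e) holds for some $\epsilon$. The statement on size follows from Theorem 1(i).

On $\mathcal P_1(M)$, (13) and (14) give $\|\mu_G\|_2\ge c\|r_G\|_2-C\delta_n$ for all $G$. For large $M$ this implies $\Delta_n\ge c\rho^2/\delta_n^2$. By (8), along any sequence in $\mathcal P_1(M)$ we have $T_n\ge S_n+cM^2$ with probability tending to one.

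(ii) Take a uniform design and binary $Y$, with $h$ as in (i). Let $k$ be a product of $d$ nonzero smooth functions supported in $(0,1)$, each with integral zero. Let $k_{\mathsf c}$ be $k$ rescaled to the cell $\mathsf c$. Put $m=m_*+\lambda_\varepsilon$, where

$$\lambda_\varepsilon=c_0h^s\sum_{\mathsf c}\varepsilon_{\mathsf c}k_{\mathsf c}$$

and the $\varepsilon_{\mathsf c}$ are independent random signs. For small $c_0$ these laws satisfy A(a)–(c) and the Hölder bound, because $\beta\le s$.

Since $\Pi\lambda_\varepsilon=0$, we have $r_G=G'(m_*)\lambda_\varepsilon+O(h^{2s})$. Hence $\rho\ge cc_0h^s$. The likelihood ratio of the mixture against the null $m\equiv m_*$ has second moment

$$E\Big\{1+\frac{\int\lambda_\varepsilon\lambda_{\varepsilon'}}{m_*(1-m_*)}\Big\}^n\le\exp(Cc_0^4n^2h^{4s+d})\le\exp(Cc_0^4),$$

where $\varepsilon'$ is an independent copy of $\varepsilon$. The total variation distance thus tends to zero with $c_0$. ∎

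**Proof of Theorem 3.** (i) Expand $G_0$ and $G$ about $m_*$. On $\mathcal P_\lambda(\delta_n)$ this gives

$$r_G=\delta_nG'(m_*)(\tilde\lambda-\Pi\tilde\lambda)+O(\delta_n^{3/2}).$$

Hence $\rho=O(\delta_n)$, and

$$\|r_G\|_2\ge\delta_nG'(m_*)\{\|\lambda-\Pi\lambda\|_2-\theta-o(1)\},\qquad\|r_G-A_hr_G\|_2\le\delta_nG'(m_*)\{\theta+o(1)\}.$$

For small $\theta$, (13) bounds $\Delta_n$ away from zero. Apply Theorem 1(ii).

(ii) We shall view each observation as an edge joining a narrow $x_1$-slab to a narrow $x_2$-slab. The sample then forms a forest of small trees, and we construct null and alternative mixtures that agree on all such trees.

Fix an integer $k>2\beta/\epsilon$. Let $F$ be the inverse of $\{G_0-G_0(m_*)\}/G_0'(m_*)$. Put $F_a(t)=\{F(at)-m_*\}/a$ for small $a>0$, and $F_0(t)=t$. As $a\to0$, $F_a\to F_0$ in $C^1$ on bounded sets.

*Step 1: tree sums.* A *system* $\omega=(\pi^+,\pi^-,\xi,\zeta)$ consists of two real $q\times q$ matrices and two vectors in $\mathbb R^q$. For a sign $\varsigma=\pm$ and $j\in\{0,1\}$, define

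$$W^{\varsigma,j}(l,l')=\pi^\varsigma_{ll'}\{F_a(\xi_l+\zeta_{l'})+\varsigma\tau\}^j .$$

Let $\mathcal T$ be the finite set of isomorphism classes of trees with between $1$ and $k$ edges, in which every edge joins a left vertex to a right vertex and carries a colour $(\varsigma,j)$. For $T\in\mathcal T$, sum the product of the edge weights $W^{\varsigma,j}$ over all labellings of the vertices by $\{1,\dots,q\}$. Let $\mathbf M_{a,\tau}(\omega)\in\mathbb R^{\mathcal T}$ be the vector of these sums. The map $\mathbf M_{0,0}$ is polynomial.

For $q=k$, its coordinates are linearly independent. To see this, fix $T_0\in\mathcal T$ and give its vertices distinct labels on each side. Set $\pi^\varsigma_{ll'}=x_e$ if $(l,l')$ is an edge $e$ of $T_0$ with sign $\varsigma$, and zero otherwise. Because $T_0$ has no cycle, the numbers $y_e=\xi_l+\zeta_{l'}$ on its edges can be chosen freely.

The monomial $\prod_ex_ey_e^{j(e)}$ appears in the sum for $T$ exactly when some colour-preserving homomorphism $T\to T_0$ is bijective on edges. Such a map between trees is an isomorphism. So the coordinate $T_0$ has coefficient zero in any linear relation.

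Since also $\mathbf M_{0,0}(0)=0$, no nontrivial combination of the coordinates is constant. The directional derivatives of $\mathbf M_{0,0}$, taken over all points, therefore span $\mathbb R^{\mathcal T}$. Choose $|\mathcal T|$ systems that supply a basis, and join them into one block-diagonal system with $q=k|\mathcal T|$. Trees are connected, so their sums add over blocks. The Jacobian at the joined system is thus surjective.

Some maximal minor of the Jacobian is therefore a nonzero polynomial. Hence, for any $\theta'>0$, the Jacobian is surjective at some $\omega_0$ whose matrices have all entries in $(1-\theta',1+\theta')$.

*Step 2: matching.* Fix a bounded neighbourhood $\mathcal U$ of $\omega_0$ in which the entries remain in this range. As $a\to0$, $\mathbf M_{a,0}\to\mathbf M_{0,0}$ in $C^1(\mathcal U)$. By the inverse function theorem, $\mathbf M_{a,0}(\mathcal U)$ contains a fixed ball about $\mathbf M_{0,0}(\omega_0)$ for all small $a$.

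Also $\mathbf M_{a,\tau}(\omega_0)\to\mathbf M_{0,0}(\omega_0)$ as $(a,\tau)\to0$. We can therefore fix $\tau>0$ such that, for every small $a$, some $\omega_a\in\mathcal U$ satisfies

$$\mathbf M_{a,0}(\omega_a)=\mathbf M_{a,\tau}(\omega_0). \tag{21}$$

*Step 3: the laws.* Put $a=\delta_n/\tau$, and let $K_1\asymp n^{1+\epsilon/(2\beta)}$ be a power of two. Then $a=o(K_1^{-\beta})$. Assign a label in $\{1,\dots,q\}$ to every $K_1$-slab in directions $1$ and $2$, and let $l,l'$ be the labels at the point $x$. With $w^\pm=(1\pm\lambda)/2$, define $\tilde p$ and $m$ by

$$\tilde p=\sum_\varsigma w^\varsigma W^{\varsigma,0}(l,l'),\qquad \tilde p\,(m-m_*)=a\sum_\varsigma w^\varsigma W^{\varsigma,1}(l,l'). \tag{22}$$

Let $X$ have density $\tilde p/\int\tilde p$, and let $Y$ be binary with mean $m(X)$.

For the null, use $\omega_a$ with $\tau$ replaced by zero. Then $m=F(a\xi_l+a\zeta_{l'})$, so $G_0(m)$ is additive. For the alternative, use $\omega_0$ and $\tau$. Then

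$$m=F(a\xi_l+a\zeta_{l'})+\delta_n\tilde\lambda,\qquad\tilde\lambda=\frac{w^+\pi^+_{ll'}-w^-\pi^-_{ll'}}{w^+\pi^+_{ll'}+w^-\pi^-_{ll'}} .$$

For small $\theta'$, the design density lies in $[1/2,2]$ and $\|\tilde\lambda-\lambda\|_\infty\le\theta$. In both cases $|m-m_*|\le Ca$, and $m$ has Lipschitz constant $O(a)$ within each dyadic cube of side $1/K_1$. So A(c) holds, and Assumption B gives A(b). Every labelling thus yields a member of $\mathcal P_0$ or of $\mathcal P_\lambda(\delta_n)$, respectively.

*Step 4: comparison of the mixtures.* Under each hypothesis, give a labelling prior probability proportional to $(\int\tilde p)^n$. The mixture density of the sample is then a constant times

$$\sum_{\text{labellings}}\ \prod_{i=1}^n\tilde p(x_i)\big[m_*^{y_i}(1-m_*)^{1-y_i}+(2y_i-1)\{m(x_i)-m_*\}\big]. \tag{23}$$

By (22), each factor is a linear combination of the four weights $W^{\varsigma,j}$. The coefficients depend on $(x_i,y_i)$ and are the same under both hypotheses.

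Form the bipartite multigraph whose vertices are the slabs and whose edges are the observations. Let $\mathcal E$ be the event that all its components are trees with at most $k$ edges. On $\mathcal E$, the sum (23) factorizes over components. Each component with at least one edge contributes a linear combination of tree sums. By (21), the two mixture densities are proportional on $\mathcal E$.

Outside $\mathcal E$, the graph contains a tree with $k+1$ edges or a cycle of length $j$ with $2\le j\le k+1$. Under any of our laws, the expected numbers of these are $O(n^{k+1}K_1^{-k})$ and $O\{(n/K_1)^j\}$. Both tend to zero by the choice of $k$ and $K_1$.

Both mixtures therefore give $\mathcal E$ probability $1-o(1)$. Their constant of proportionality on $\mathcal E$ tends to one, so their total variation distance tends to zero. ∎
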